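# Escaping Saddle Points without Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward gradient is usually regarded as a noisy substitute for backpropagation. We prove that its noise gives it a guarantee that backpropagation lacks. Forward SGD with a constant learning rate and no added perturbation reaches approximate second-order stationary points from any start at which the sample gradients are nonzero. Gradient descent with exact gradients can need exponential time to pass saddle points, even from a random start. For a full-batch loss in $n$ parameters, $\tilde O(n\epsilon^{-2})$ forward passes suffice, against $\tilde O(n\epsilon^{-5/2})$ for the known single-direction method with injected noise. If the Hessian is bounded and Lipschitz in the nuclear norm, the bound becomes $\tilde O(\epsilon^{-2})$, and $n$ enters only through logarithms. With minibatches, the two bounds are $\tilde O(n\epsilon^{-4})$ and $\tilde O(\epsilon^{-4})$.

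## 1 Introduction

One pass of forward-mode automatic differentiation returns one directional derivative. Baydin et al. [1] turned this number into an unbiased gradient estimate by using a Gaussian direction. Gao, Kuang and Wei [2] proved that SGD with this estimate finds points with small gradient, and examined experimentally whether it has any advantage over backpropagation.

Their theorem leaves two gaps. A point with small gradient may be a saddle, and their iteration bound grows like $n^2$.

Isotropic noise is the usual remedy for saddles, and the forward gradient has noise in every direction. However, this noise is proportional to the sample gradient, so it can vanish exactly where it is needed. Each step is also about $\sqrt n$ times longer than a gradient step, so in high dimension it can leave the ball in which a Taylor expansion is valid. We overcome both difficulties and make three contributions:

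1. We show that unmodified forward SGD finds second-order stationary points. For small $\epsilon$, the cost matches the standard first-order bound up to logarithms.
2. We remove the polynomial dependence on $n$ when smoothness is measured in the nuclear norm.
3. We prove a dimension-free Taylor expansion along Gaussian martingales, which makes the second result possible.

## 2 Related Works

Randomly initialized gradient descent can take exponential time to pass a chain of strict saddles [3]. Injected noise repairs this [4, 5]. Minibatch noise also does, if it is assumed to excite the directions of negative curvature [6, 7]. We assume no lower bound on minibatch noise, which may be absent.

Derivative-free methods have escaped saddles through perturbed finite-difference gradients [8] or subroutines that search for negative curvature [9]. The closest work is by Ren, Tang and Li [10]. They use the two-point estimator, whose limit is the forward gradient, and add an isotropic perturbation at every step. Their worst-case bound is $\tilde O(n\epsilon^{-5/2})$. We remove both the perturbation and a factor $\epsilon^{-1/2}$.

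For convex problems and for first-order stationarity, the trace norm of the Hessian is known to replace the dimension [11, 12, 13]. For second-order stationarity, Yue et al. [11] design a cubic-regularization method with cost $\tilde O(\mathrm{ED}_{1/2}\,\epsilon^{-7/4}+n\epsilon^{-3/2})$. Here $\mathrm{ED}_{1/2}$ bounds the sum of the square roots of the Hessian's singular values. Their exponent of $\epsilon$ is better than ours and their Lipschitz assumption uses only the operator norm, but a term linear in $n$ remains. We know of no earlier second-order guarantee for directional derivatives that is polylogarithmic in $n$ under spectral assumptions alone.

Our proof borrows from Jin et al. [5] the idea of coupling two runs to show that the set of trapped starting points is thin. It also uses Maurey's completion of a martingale to a Gaussian vector, as presented in [14].

## 3 Method and Algorithm

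We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

### 3.1 Forward Gradients

Let $f=\frac1m\sum_{i=1}^m f_i$, where each $f_i:\mathbb R^n\to\mathbb R$ is twice continuously differentiable. We study the algorithm of [1, 2] without any change.

**Algorithm 1** (Forward SGD). Given $\theta_0$ and a learning rate $\alpha$, repeat for $t=0,1,\dots$:

1. Independently draw $i_t$ uniformly from $\{1,\dots,m\}$ and $v_t\sim\mathcal N(0,I_n)$.
2. Set $\theta_{t+1}=\theta_t-\alpha\,(\nabla f_{i_t}(\theta_t)\cdot v_t)\,v_t$.

There are two settings. In the **operator setting**, $\|\cdot\|_\bullet=\|\cdot\|$ and $r=n$. In the **nuclear setting**, $\|\cdot\|_\bullet=\|\cdot\|_*$ and $r=1$. We assume, for all $x,y,i$:

- $f(\theta_0)-\inf f\le\Delta$.
- $\|\nabla^2f(x)\|_\bullet\le L$ and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|_\bullet\le\rho|x-y|$.
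- $|\nabla f_i(x)-\nabla f(x)|\le\sigma$ and $\|\nabla^2f_i(x)-\nabla^2f(x)\|_\bullet\le\ell$.
- $|\nabla f_i(\theta_0)|\ge\beta>0$.

Full-batch training has $\sigma=\ell=0$. Some condition like the last one is needed, since the algorithm never moves if all sample gradients vanish at $\theta_0$.

**Definition 1.** Put $\gamma=\sqrt{\rho\epsilon}$. A point $\theta$ is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if $|\nabla f(\theta)|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\theta))\ge-\gamma$.

### 3.2 Second-Order Convergence using Forward Gradients

**Theorem 1.** *There is an absolute constant $C$ for which the following holds in both settings. Let $\epsilon$ be small enough that $\gamma\le L$ and $\epsilon^2/\gamma\le\Delta$. Let $\Lambda\ge C$ satisfy $n,T,1/\beta\le e^\Lambda$ and $\alpha,\epsilon,L,\rho\in[e^{-\Lambda},e^\Lambda]$. If*

$$\alpha\le\Lambda^{-C}\min\Big\{\frac1{rL},\frac{\gamma}{r\ell^2}\Big\},$$

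*then*

$$\frac1T\sum_{t=1}^T\Pr[\theta_t\text{ is not an }\epsilon\text{-SOSP}]\le\frac{\Lambda^C}{\epsilon^2}\Big(\frac{\Delta}{\alpha T}+\alpha rL\sigma^2\Big)+e^{-\Lambda}.$$

The right side has the form $O(1/(\alpha T))+O(\alpha)$ found in [2], but it now controls curvature too. The condition involving $\ell$ excludes the regime in which minibatch noise can make a saddle attractive [15].

**Corollary 1.1.** *With a suitable constant learning rate, a uniformly chosen iterate is an $\epsilon$-SOSP with probability at least $0.9$ after*

$$T=\tilde O\Big(\frac{r\Delta}{\epsilon^2}\Big(L+\frac{L\sigma^2}{\epsilon^2}+\frac{\ell^2}{\sqrt{\rho\epsilon}}\Big)\Big)$$

*forward passes.*

*Proof.* Take $\alpha=\Lambda^{-C-1}r^{-1}\min\{1/L,\ \epsilon^2/(L\sigma^2),\ \gamma/\ell^2\}$ and $T=\lceil\Lambda^{C+1}\Delta/(\alpha\epsilon^2)\rceil$. A value of $\Lambda$ logarithmic in the problem parameters satisfies the hypotheses. □

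### 3.3 Outline of the Proof

The usual descent argument bounds $\sum_t\mathbb E|\nabla f(\theta_t)|^2$ (Appendix A). We show that every visit to a point of negative curvature uses up part of this budget.

Two runs whose starts differ along the direction of most negative curvature separate exponentially (Appendix B). The starts that remain trapped therefore have tiny volume. A forward gradient step has a density, so it misses them, even when the gradient is very small (Appendix C). This settles the operator setting.

In the nuclear setting, a long Euclidean displacement need not indicate progress. We instead compare forward SGD with backpropagation SGD on the same minibatches. The dimension-free Taylor expansion (Appendix D) keeps their difference nearly linear until there is substantial movement in one direction (Appendix E). Appendix F combines these steps.

## 4 Examples

**A start that traps backpropagation.** Let $f(x,y)=x^2/2+\cos y$ and $\theta_0=(1,0)$. With exact gradients, gradient descent, momentum and Adam remain forever on the line $y=0$, where the Hessian has eigenvalue $-1$. Algorithm 1 reaches an $\epsilon$-SOSP in $\tilde O(\epsilon^{-2})$ steps.

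**Random starts.** The functions of Du et al. [3] have $\Delta,L,\rho$ polynomial in $n$, and randomly initialized gradient descent spends $e^{\Omega(n)}$ steps among their saddles. On these functions, Corollary 1.1 is polynomial in $n$ and $1/\epsilon$.

**Fewer passes than parameters.** Let $f_i(\theta)=\phi_i(a_i\cdot\theta)$, where $|a_i|\le1$, $\phi_i\ge0$, and the first three derivatives of $\phi_i$ are bounded by $1$. The nuclear setting holds with $L=\rho=1$ and $\sigma=\ell=2$. Thus $\tilde O(\Delta\epsilon^{-4})$ passes suffice, however large $m$ is. This can be far fewer than the $n$ passes needed to compute one gradient in forward mode.

## 5 Conclusions

The noise already present in the forward gradient is enough to escape saddle points efficiently. Under nuclear-norm smoothness, the number of steps is almost independent of the number of parameters. The result concerns smooth losses, so it does not cover ReLU networks. We have not optimized the power of $\Lambda$, and the corresponding question for Adam remains open.

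## A Appendix (Conventions and First-Order Bound)

The letter $c$ denotes absolute constants, and $X\lesssim Y$ means $X\le\Lambda^cY$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\Lambda}$, where $c$ can be prescribed at the cost of changing the hidden exponents. We take union bounds over $e^{O(\Lambda)}$ such events without comment.

Let $\omega=\Lambda^{-C_1}$. No hidden exponent depends on $C_1$. We choose $C_1$ much larger than all of them, and $C$ much larger than $C_1$. In particular, $X\lesssim\omega X+Y$ implies $X\lesssim Y$, and $\omega\ge e^{-\Lambda}$. Put

$$K=\Big\lceil\frac{240\Lambda}{\alpha\gamma}\Big\rceil,\qquad R=\frac{\omega\gamma}{\rho},\qquad R_0=R\sqrt{r/n}.$$

Theorem 1 is trivial if its right side exceeds $1$. Using $\Delta\ge\epsilon^2/\gamma$, we may therefore assume

$$\max\Big\{\alpha rL,\ \frac{\alpha r\ell^2}{\gamma},\ \frac{\alpha rL\sigma^2}{\epsilon^2}\Big\}\le\omega^4,\qquad K\le T.\tag{1}$$

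In both settings, the operator-norm assumptions hold, $\|\nabla^2f\|_*\le rL$, and $\|\nabla^2f_i-\nabla^2f\|_F\le\sqrt r\,\ell$. Write $G_t=\nabla f_{i_t}(\theta_t)$.

We use two elementary facts. First, for $g\ne0$, let $z=g\cdot v/|g|$ and let $v^\perp$ be the component of $v$ orthogonal to $g$. These are independent Gaussians, and

$$(g\cdot v)v=z^2g+|g|z\,v^\perp.\tag{2}$$

Second, if $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq SI$, then

$$|\mathbb E\phi(x+Y)-\phi(x)|\le\tfrac12S\sup\|\nabla^2\phi\|_*.\tag{3}$$

This holds because $\frac{d}{du}\mathbb E\phi(x+\sqrt uY)=\frac12\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\phi(x+\sqrt uY)\big)$.

The next bound is of a known type [11, 13].

**Lemma 2.** *For every $T'$,* $\ \sum_{t<T'}\mathbb E|\nabla f(\theta_t)|^2\le2\Delta/\alpha+4\alpha rL\sigma^2T'$.

*Proof.* Condition on $\theta_t,i_t,z$. Apply (3) to the second term of (2), and $L$-smoothness to the first. The conditional mean of $f(\theta_{t+1})$ is at most

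$$f(\theta_t)-\alpha z^2\nabla f(\theta_t)\cdot G_t+\tfrac12\alpha^2|G_t|^2(Lz^4+rLz^2).$$

Averaging over $z$ and $i_t$ gives at most $f(\theta_t)-\alpha|\nabla f(\theta_t)|^2+2\alpha^2rL(|\nabla f(\theta_t)|^2+\sigma^2)$. Sum over $t$ and use $\alpha rL\le1/4$. □

**Lemma 3.** *Let $X_s$ be martingale differences in a Euclidean space, and let $V=\sum_s(|X_s|^2+\mathbb E[|X_s|^2\mid\text{past}])$. If $\mathbb EV\le\exp(e^{O(\Lambda)})$, then w.o.p. $|\sum_sX_s|^2\lesssim V+e^{-\Lambda^3}$.*

*Proof.* Fix $b>0$. Stop before the sum of conditional variances exceeds $b^2$. Replace $X_s$ by $X_s\mathbf 1\{|X_s|\le b\}$ minus its conditional mean. On $\{V\le b^2\}$, this changes the sum by at most $\sum_s\mathbb E[|X_s|^2\mid\text{past}]/b\le b$.

The new martingale has increments at most $2b$ and total conditional variance at most $b^2$. By the Hilbert-space Bernstein inequality [16], its norm exceeds $cpb$ with probability at most $2e^{-p}$, for $p\ge1$. By Markov's inequality, only $e^{O(\Lambda)}$ dyadic values $b^2\ge e^{-\Lambda^3}$ need be considered. Take $p$ to be a large multiple of $\Lambda$. □

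Suppose the matrices $B_s$ depend only on the index sequence $(i_t)$, and $g_s$ depends only on that sequence and $v_0,\dots,v_{s-1}$. Given the indices, $B_s(v_sv_s^\top-I)g_s$ is a martingale difference. Its conditional second moment is at most $3\|B_s\|_F^2|g_s|^2$, and its norm is w.o.p. $\lesssim\|B_s\|_F|g_s|$. Under the moment condition of Lemma 3, w.o.p.

$$\Big|\sum_sB_s(v_sv_s^\top-I)g_s\Big|^2\lesssim\sum_s\|B_s\|_F^2|g_s|^2+e^{-\Lambda^3}.\tag{4}$$

In every application below, second moments start at $e^{O(\Lambda)}$ or less and grow by at most a factor $e^{O(\Lambda)}$ per step. The moment condition therefore holds.

## B Appendix (Two Trajectories near a Saddle)

Call $x$ a *saddle* if $\lambda:=-\lambda_{\min}(\nabla^2f(x))\ge\gamma/2$. Fix a saddle $x$ and a unit eigenvector $\mathbf e$ for the eigenvalue $-\lambda$. Put

$$H=\nabla^2f(x),\quad H_i=\nabla^2f_i(x),\quad q=1+\alpha\lambda,\quad A=\frac{I-\alpha H}{q},\quad J=\Big\lceil\frac{120\Lambda}{\alpha\lambda}\Big\rceil.$$

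Then $0\preceq A\preceq I$, $A\mathbf e=\mathbf e$, $J\le K$ and $q^J\ge e^{60\Lambda}$. Moreover,

$$\sum_{j\le J}\alpha\|HA^j\|\lesssim1,\qquad\sum_{j\le J}\alpha^2\|HA^j\|_F^2\lesssim\alpha rL.\tag{5}$$

Indeed, an eigenvalue $h>0$ satisfies $\alpha h(1-\alpha h)^j\le1/(j+1)$ and $\sum_j\alpha^2h^2(1-\alpha h)^{2j}\le\alpha h$. For negative eigenvalues, use $|h|\le\lambda$ and $\alpha\lambda J\lesssim1$.

We consider two pairs of trajectories.

- **Pair I.** Two runs $\theta'_t,\theta_t$ of forward SGD share all $(i_t,v_t)$, and $\theta'_0-\theta_0=a\mathbf e$ with $0<a\le1$. Put $w_t=\theta'_t-\theta_t$ and $g_t=D_t=\nabla f_{i_t}(\theta'_t)-G_t$.
- **Pair II.** Forward SGD $\theta_t$ and backpropagation SGD $x_{t+1}=x_t-\alpha\nabla f_{i_t}(x_t)$ both start at $x$, where $|\nabla f(x)|\le2\epsilon$, and $i_0$ is fixed. Put $a=0$, $w_t=\theta_t-x_t$, $D_t=G_t-\nabla f_{i_t}(x_t)$ and $g_t=G_t$.

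For both pairs,

$$w_{t+1}=w_t-\alpha D_t-\alpha(v_tv_t^\top-I)g_t.$$

Write $D_t=Hw_t+U_t+N_t$, where $U_t=(H_{i_t}-H)w_t$ and $N_t$ is the nonlinear remainder. A tilde denotes division by $q^t$. Define

$$S_t=e^{-\Lambda^2}+\alpha^2\sum_{s<t}|\tilde g_s|^2,\qquad M_t=\frac1\lambda\max_{s\le t}|\tilde N_s|,\qquad\xi_t=-\frac\alpha q\sum_{s<t}A^{t-1-s}(v_sv_s^\top-I)\tilde g_s,$$

with $M_{-1}=0$. By (4), any matrix $B$ depending only on the indices satisfies w.o.p.

$$|B\xi_t|\lesssim\|B\|_F\sqrt{S_t}.\tag{6}$$

**Lemma 4.** *For either pair, w.o.p. for all $t\le J$,*

$$|\tilde w_t-a\mathbf e-\xi_t|\lesssim M_{t-1}+\omega(a+\sqrt{S_t}),\tag{7}$$

$$\alpha^2\sum_{s\le t}|\tilde D_s|^2\lesssim\omega^2\Big(S_t+\frac{a^2+M_t^2}{r}\Big).\tag{8}$$

*Proof.* We omit the terms $e^{-\Lambda^3}$, which are absorbed by $\omega^2S_t$. Unrolling the recursion gives $\tilde w_t=a\mathbf e+\xi_t+\zeta_t+d_t$, where

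$$\zeta_t=-\frac\alpha q\sum_{s<t}A^{t-1-s}\tilde U_s,\qquad d_t=-\frac\alpha q\sum_{s<t}A^{t-1-s}\tilde N_s.$$

By $\alpha\lambda J\lesssim1$ and (5), $|d_t|\lesssim M_{t-1}$ and $|Hd_t|\lesssim\lambda M_{t-1}$.

Let $Q=(\mathbb E_i(H_i-H)^2)^{1/2}$, $u_s=|\tilde U_s|^2+|Q\tilde w_s|^2$ and $Y_t=\alpha^2\sum_{s\le t}u_s$. The $\tilde U_s$ are martingale differences with conditional second moments $|Q\tilde w_s|^2$. Lemma 3 gives

$$|\zeta_t|^2\lesssim Y_t,\qquad|H\zeta_t|^2\lesssim\alpha^2\sum_{s<t}\|HA^{t-1-s}\|^2u_s.$$

Both $Q$ and $H_i-H$ have operator norm at most $\ell$ and Frobenius norm at most $\sqrt r\ell$. Applying them to the four parts of $\tilde w_s$ and using (6),

$$Y_t\lesssim\alpha^2J\ell^2\,(a^2+rS_t+Y_t+M_{t-1}^2).$$

By (1), $\alpha^2J\ell^2\lesssim\omega^2/r$. Hence $Y_t\lesssim\omega^2(S_t+(a^2+M_{t-1}^2)/r)$, which proves (7).

Next, (4) gives $|H\xi_t|^2\lesssim\alpha^2\sum_{s<t}\|HA^{t-1-s}\|_F^2|\tilde g_s|^2$. Sum this and the bound on $|H\zeta_t|^2$ over time, and use (5):

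$$\alpha^2\sum_{s\le t}\big(|H\tilde w_s|^2+|\tilde N_s|^2\big)\lesssim\alpha^2J\lambda^2(a^2+M_t^2)+\alpha rL(S_t+Y_t).$$

Since $\alpha^2J\lambda^2\lesssim\alpha L\le\omega^2/r$, adding the bound on $Y_t$ proves (8). □

## C Appendix (Forward SGD Is Not Trapped)

A run is *trapped* if it stays within $R_0$ of its start for $K$ steps. If $x$ is a saddle, let $P(x)$ be the probability that the run from $x$ is trapped. Otherwise let $P(x)=0$.

**Lemma 5.** *The average of $P$ over any ball of radius $h=e^{-50\Lambda}$ is at most $e^{-4\Lambda}$.*

*Proof.* We may assume that the ball contains a saddle $x$. Take Pair I with both starts in the ball and $a\ge a_0:=e^{-55\Lambda}$. We claim that w.o.p. the runs are not both trapped.

If both are trapped, they stay within $3R_0$ of $x$, so $|N_t|\le3\rho R_0|w_t|$. Since $g_t=D_t$, (8) gives $S_J\lesssim\omega^2(a^2+M_J^2)/r$. Then (7), and (6) with $B=I$, give $|\tilde w_t|\lesssim\sqrt{n/r}\,(a+M_J)$. Therefore

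$$M_J\lesssim\frac{\rho R_0}{\lambda}\sqrt{n/r}\,(a+M_J)\lesssim\omega(a+M_J).$$

It follows that $M_J\lesssim\omega a$ and $\sqrt{S_J}\lesssim\omega a$. Now (7), and (6) with $B=\mathbf e^\top$, give $\mathbf e\cdot\tilde w_J\ge a/2$. Thus $|w_J|\ge e^{5\Lambda}/2>6R_0$, a contradiction.

Consider a grid of spacing $a_0$ on a line parallel to $\mathbf e$. The ball contains $e^{O(\Lambda)}$ grid points, and we run all of them with the same randomness. The number trapped is at most one plus the number of trapped pairs, so its mean is at most $2$. Averaging over shifts of the grid, the integral of $P$ along the chord is at most $2a_0$.

The volume of the ball is at least $2h/n$ times that of its central section. The average of $P$ is therefore at most $na_0/h\le e^{-4\Lambda}$. □

Call step $t$ *active* if $|G_t|\ge e^{-10\Lambda}$. Step $0$ is active.

**Lemma 6.** *If step $t$ is active, then $\mathbb E[P(\theta_{t+1})\mid\theta_t,i_t]\le e^{-3\Lambda}$.*

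*Proof.* Write $\theta_{t+1}=\theta_t-\alpha|G_t|Z$, where $Z=(g\cdot v)v$ and $|g|=1$. The map $v\mapsto Z$ is two-to-one onto a half-space, with Jacobian $2|g\cdot v|^n$. Hence $Z$ has density

$$p(y)=(2\pi\,g\cdot y)^{-n/2}\exp\Big(-\frac{|y|^2}{2\,g\cdot y}\Big),\qquad g\cdot y>0.$$

Let $\vartheta=e^{-8\Lambda}$, and call $y$ regular if $g\cdot y\ge\vartheta$ and $|y|\le1/\vartheta$. Then $Z$ is regular except with probability $\sqrt\vartheta+(n+2)\vartheta^2\le2e^{-4\Lambda}$.

Within distance $\vartheta/2$ of a regular point, $|\nabla\ln p|\le13n/\vartheta^4$. Also $h':=h/(\alpha|G_t|)\le\vartheta^4/(13n)$. So $p(y)\le3p(y')$ whenever $y$ is regular and $|y-y'|\le h'$.

Average this inequality over $y'$, exchange the integrals, and apply Lemma 5. The regular points contribute at most $3e^{-4\Lambda}$ to the expectation, so the total is at most $5e^{-4\Lambda}$. □

**Lemma 7.** *There is an event $\mathcal G$ of probability at least $1-e^{-\Lambda}$ on which:*

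1. *The inactive steps before time $2T$ have total length at most $\min\{R_0/4,\epsilon/L\}$.*
2. *If $1\le t\le T$ and $\lambda_{\min}(\nabla^2f(\theta_t))<-\gamma$, then $|\theta_s-\theta_t|\ge R_0/2$ for some $s\in(t,t+K]$.*

*Proof.* Except with probability $e^{-2\Lambda}$, we have $\sum_{t<2T}|v_t|^2\le2Tne^{2\Lambda}$. The inactive steps then have total length at most $2e^{-5\Lambda}$, which proves the first claim.

By Lemma 6, except with probability $Te^{-3\Lambda}$, no active step before time $T$ lands on a saddle from which the run is trapped. Given $t$ as in the second claim, let $t_0<t$ be the last active step. The points $\theta_{t_0+1},\dots,\theta_t$ lie within $R_0/4$ of $\theta_{t_0+1}$, which is therefore a saddle. The run moves farther than $R_0$ from it by time $t_0+1+K$, and this must happen after time $t$. □

## D Appendix (Dimension-Free Taylor Expansion)

We use two published inequalities.

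- **Noncommutative Khintchine inequality** [17], in dual form. For real symmetric matrices $X_i,A_i$ and independent uniform signs $s_i$,
$$\sum_i\operatorname{tr}(X_iA_i)\le c\,\Big\|\sum_iA_i^2\Big\|^{1/2}\,\mathbb E\Big\|\sum_is_iX_i\Big\|_*.$$
- **Gaussian Poincaré inequality** [18]. For a standard Gaussian $Z$, a $C^1$ map $\Phi$ into a Euclidean space, and $p\ge2$,
$$\|\Phi(Z)-\mathbb E\Phi(Z)\|_{L^p}\le c\sqrt p\,\big\|\,\|\nabla\Phi(Z)\|_F\big\|_{L^p}.$$

**Lemma 8.** *Let $W$ be a symmetric tensor of order three, with matrix slices $W_i$. If $\|\sum_iu_iW_i\|_*\le\rho|u|$ for all $u$, then $\|W\|_F\le c\rho$.*

*Proof.* Choose an orthonormal basis in which $\operatorname{tr}(W_jW_k)=\mu_j\delta_{jk}$, and discard the indices with $\mu_j=0$. Put $\mu=\sum_j\mu_j=\|W\|_F^2$ and

$$(A_i)_{jk}=\frac{\sqrt{\mu_i}\,W_{ijk}}{\mu_i+\mu_j+\mu_k}.$$

By symmetry, $\sum_i\sqrt{\mu_i}\operatorname{tr}(W_iA_i)=\mu/3$.

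For a vector $x$, let $h_{ik}(t)=\sum_jx_je^{-t\mu_j}W_{ijk}$. By Cauchy–Schwarz,

$$(A_ix)_k^2=\mu_i\Big(\int_0^\infty e^{-t(\mu_i+\mu_k)}h_{ik}(t)\,dt\Big)^2\le\frac12\int_0^\infty h_{ik}(t)^2\,dt.$$

Since $\sum_{i,k}h_{ik}(t)^2=\sum_jx_j^2\mu_je^{-2t\mu_j}$, we get $\sum_iA_i^2\preceq I/4$. The Khintchine inequality with $X_i=\sqrt{\mu_i}W_i$ yields $\mu/3\le c\rho\sqrt\mu$. □

**Lemma 9.** *Let $\nabla^2\phi$ be $\rho$-Lipschitz in the nuclear norm, and fix $x$. Let $y$ be a finite sum of increments that are, given the past, centered Gaussians with covariances $\Sigma_s$. Put $V=e^{-\Lambda^3}+\sum_s\|\Sigma_s\|$, and suppose $\mathbb EV\le\exp(e^{O(\Lambda)})$. Then w.o.p.*

$$\|\nabla^2\phi(x+y)-\nabla^2\phi(x)\|\lesssim\rho\sqrt V,\qquad|\nabla\phi(x+y)-\nabla\phi(x)-\nabla^2\phi(x)y|\lesssim\rho V.$$

The ordinary Taylor bounds have $|y|^2$, which can be of order $nV$, in place of $V$.

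*Proof.* Call the two differences $\Psi(y)$ and $\Phi(y)$. Fix $S>0$, and stop the sum before $\sum_s\|\Sigma_s\|$ exceeds $S$. For the stopped sum we will prove

$$\big\|\,\|\Psi(y)\|\,\big\|_{L^p}\le c\rho\sqrt{pS},\qquad\|\Phi(y)\|_{L^p}\le cp\rho S.\tag{9}$$

Markov's inequality and a union over dyadic $S$, as in Lemma 3, then finish the proof. By mollification we may assume $\phi\in C^3$. Lemma 8 gives $\|\nabla^3\phi\|_F\le c\rho$.

*Smoothing.* For $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq SI$, define $\psi(\cdot)=\mathbb E\nabla\phi(\cdot+Y)-\nabla\phi(\cdot)$. Applying (3) to each directional derivative of $\phi$ gives $|\psi|\le\rho S/2$. Since $\nabla\psi$ is $2\rho$-Lipschitz, a difference quotient of length $\sqrt S$ bounds $\nabla\psi$. Thus, everywhere,

$$|\psi|\le\rho S/2,\qquad\|\nabla\psi\|\le2\rho\sqrt S.\tag{10}$$

If $\Sigma=SI$, more is true. The vector field $b=\nabla\operatorname{tr}\nabla^2\phi$ satisfies $|b|\le\rho$, and Gaussian integration by parts gives

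$$\nabla\psi(x)=\frac12\int_0^Su^{-1/2}\,\mathbb E\big[b(x+\sqrt uZ)Z^\top\big]\,du.$$

By Bessel's inequality, the expectation has Frobenius norm at most $\rho$. Hence $\|\nabla\psi\|_F\le\rho\sqrt S$.

*An exact Gaussian.* Let $Y\sim\mathcal N(0,SI)$. We have just shown that $\|\mathbb E\Psi(Y)\|_F\le\rho\sqrt S$. The Poincaré inequality gives $\|\,\|\Psi(Y)\|_F\|_{L^p}\le c\rho\sqrt{pS}$. Since $\nabla\Phi=\Psi$ and $|\mathbb E\Phi(Y)|\le\rho S/2$, a second application gives $\|\Phi(Y)\|_{L^p}\le cp\rho S$.

*Completion.* Given the whole process, draw $y'\sim\mathcal N(0,SI-\sum_s\Sigma_s)$. Successive conditioning gives $\mathbb E\exp(\mathrm i\,u\cdot y+\frac12\sum_su^\top\Sigma_su)=1$ for every $u$. Therefore $y+y'\sim\mathcal N(0,SI)$.

By (10) at the point $x+y$, $\Phi(y)$ is within $\rho S/2$ of the conditional mean of $\Phi(y+y')$. Likewise, $\Psi(y)$ is within $2\rho\sqrt S$ of the conditional mean of $\Psi(y+y')$. Jensen's inequality gives (9). □

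## E Appendix (Escape in the Nuclear Setting)

**Lemma 10.** *In the nuclear setting, start forward SGD at a saddle $x$ with $|\nabla f(x)|\le2\epsilon$, and fix $i_0$ so that step $0$ is active. Then*

$$(\omega R)^2\le c\,\alpha^2K\Big(\sum_{s<K}\mathbb E|\nabla f(\theta_s)|^2+\sigma^2\Big).$$

*Proof.* Use Pair II. Put $\bar G_s=\nabla f_{i_s}(x_s)$ and $\bar S_t=\alpha^2\sum_{s<t}q^{-2s}|\bar G_s|^2$. Let $k$ be the first time at which

$$|x_k-x|\ge R\qquad\text{or}\qquad q^k\sqrt{\bar S_k}\ge\omega R.$$

This time depends only on the indices. Since step $0$ is active, $\bar S_1\ge e^{-22\Lambda}$ and $k\le J$.

For $t<k$, (1) and $\gamma\le L$ give $\alpha|\bar G_t|\le\alpha(2\epsilon+LR+\sigma)\le\omega R/2$. Hence

$$|x_t-x|\le2R,\qquad q^t\sqrt{\bar S_t}\le3\omega R\qquad(t\le k).\tag{11}$$

*Step 1: the difference stays nearly linear.* We show that w.o.p., for $1\le t\le k$,

$$S_t\le3\bar S_t,\qquad M_{t-1}\le\sqrt{\omega\bar S_t}.\tag{12}$$

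Use (2) to split $q^t\xi_t=y_t+q^t\xi_t'$, where

$$y_t=-\alpha q^{t-1}\sum_{s<t}A^{t-1-s}|\tilde g_s|z_sv_s^\perp,\qquad\xi'_t=-\frac\alpha q\sum_{s<t}A^{t-1-s}(z_s^2-1)\tilde g_s.$$

W.o.p. all $z_s^2\lesssim1$, and Lemma 3 gives $|\xi'_t|\lesssim\sqrt{S_t}$.

Condition on the indices, and reveal each $z_s$ before $v_s^\perp$. Then Lemma 9 applies to $\phi=f_{i_t}$, the point $x_t$ and the sum $y_t$, with $V\lesssim q^{2t}S_t$. We work on the event where these bounds, (6) and Lemma 4 hold for every $t\le J$.

Claim (12) holds at $t=1$, since $D_0=N_0=0$. Suppose it holds at $t$. By (7) and (11), the vector $p_t=w_t-y_t$ satisfies $|p_t|\lesssim q^t\sqrt{\bar S_t}\lesssim\omega R$. Decompose

$$\begin{aligned}N_t={}&\big[\nabla\phi(x_t+y_t)-\nabla\phi(x_t)-\nabla^2\phi(x_t)y_t\big]+\big[\nabla^2\phi(x_t)-H_{i_t}\big]y_t\\&+\big[\nabla\phi(x_t+y_t+p_t)-\nabla\phi(x_t+y_t)-H_{i_t}p_t\big].\end{aligned}$$

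We bound the three terms in turn.

- The first is $\lesssim\rho q^{2t}\bar S_t$, by Lemma 9.
- The matrix in the second has Frobenius norm at most $2\rho R$. By (6) and the bound on $\xi'_t$, this term is $\lesssim\rho Rq^t\sqrt{\bar S_t}$.
- The third is $\lesssim\rho\,(q^t\sqrt{\bar S_t}+R+|p_t|)\,|p_t|$, by the Hessian bound of Lemma 9.

With (11), these give $|\tilde N_t|\lesssim\rho R\sqrt{\bar S_t}\lesssim\omega\lambda\sqrt{\bar S_t}$. So $M_t\le\sqrt{\omega\bar S_t}$, and (8) gives

$$\alpha^2\sum_{s\le t}|\tilde D_s|^2\lesssim\omega^2\bar S_t.\tag{13}$$

Since $g_s=\bar G_s+D_s$, it follows that $S_{t+1}\le3\bar S_{t+1}$. This completes the induction.

*Step 2: movement in one direction.* We find a unit vector $u$, depending only on the indices, such that

$$\Pr\big[|u\cdot(\theta_k-x)|\ge\omega R/8\big]\ge1/200.\tag{14}$$

If $|x_k-x|\ge R$, take $u$ along $x_k-x$. Then (6), (7), (11) and (12) give $|u\cdot w_k|\lesssim\omega R$, so $u\cdot(\theta_k-x)\ge R/2$.

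Otherwise take $u=\mathbf e$, and define

$$X=\mathbf e\cdot(x_k-x)-\alpha\sum_{s<k}q^{k-1-s}\,\mathbf e^\top(v_sv_s^\top-I)\bar G_s.$$

By (4), (7) and (11)–(13), $|\mathbf e\cdot(\theta_k-x)-X|\lesssim\omega^{3/2}R$.

Given the indices, $X$ is a quadratic polynomial in Gaussian variables. Since $\operatorname{Var}(\mathbf e^\top vv^\top g)=|g|^2+(\mathbf e\cdot g)^2$, its second moment is at least $q^{2k-2}\bar S_k\ge(\omega R)^2/4$. Gaussian hypercontractivity gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $|X|\ge\omega R/4$ with conditional probability at least $1/144$. Averaging over the indices and subtracting the failure probabilities proves (14).

*Step 3: movement requires gradients.* We have

$$u\cdot(x-\theta_k)=\alpha\sum_{s<k}u\cdot\nabla f(\theta_s)+\alpha\,u\cdot\sum_{s<k}\big(G_s-\nabla f(\theta_s)\big)+\alpha\sum_{s<k}u^\top(v_sv_s^\top-I)G_s.$$

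The first term has second moment at most $\alpha^2K\sum_{s<K}\mathbb E|\nabla f(\theta_s)|^2$. For the second, bound the summand $s=0$ by $\sigma$ and apply Doob's inequality to the norm of the rest, which gives $c\alpha^2K\sigma^2$. The third is a martingale given the indices, with second moment at most $2\alpha^2\sum_{s<K}\mathbb E|G_s|^2$. Comparing these bounds with (14) proves the lemma. □

## F Appendix (Second-Order Convergence of Forward SGD)

*Proof of Theorem 1.* Let $\mathcal B_t$ be the event that $\mathcal G$ holds, $|\nabla f(\theta_t)|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\theta_t))<-\gamma$. We claim that for $1\le t\le T$,

$$(\omega R)^2\Pr[\mathcal B_t]\le c\,\alpha^2K\Big(\sum_{s=t}^{t+2K}\mathbb E|\nabla f(\theta_s)|^2+r\sigma^2\Big).\tag{15}$$

*Operator setting.* Here $R_0=R$, and $K\ge n$ by (1). Split each step into its conditional mean and a martingale difference. Cauchy–Schwarz and Doob's inequality give

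$$\mathbb E\max_{j\le K}|\theta_{t+j}-\theta_t|^2\le\alpha^2\sum_{s=t}^{t+K-1}\Big(2K\,\mathbb E|\nabla f(\theta_s)|^2+8(n+2)\big(\mathbb E|\nabla f(\theta_s)|^2+\sigma^2\big)\Big).$$

On $\mathcal B_t$, the maximum is at least $R^2/4$ by Lemma 7. This proves (15).

*Nuclear setting.* Let $t'\ge t$ be the first active step. Let $\mathcal B'_t$ be the event that $t'<t+K$, $\theta_{t'}$ is a saddle, and $|\nabla f(\theta_{t'})|\le2\epsilon$. The two parts of Lemma 7 show that $\mathcal B_t\subseteq\mathcal B'_t$.

The event $\mathcal B'_t$ is determined before $v_{t'}$ is drawn. Apply Lemma 10 conditionally at time $t'$, multiply by the indicator of $\mathcal B'_t$, and take expectations. This proves (15).

*Summation.* By Lemma 2,

$$\Gamma:=\sum_{s\le3T}\mathbb E|\nabla f(\theta_s)|^2\le\frac{2\Delta}{\alpha}+16\alpha rL\sigma^2T.$$

Sum (15) over $t$, using $K\le T$, $1/K\le\alpha L$ and $\alpha^2K^2/(\omega R)^2\le c\Lambda^2/(\omega^4\epsilon^2)$. This gives

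$$\sum_{t=1}^T\Pr[\mathcal B_t]\le\frac{c\Lambda^2}{\omega^4\epsilon^2}\big(\Gamma+\alpha rL\sigma^2T\big).$$

Markov's inequality gives $\sum_{t\le T}\Pr[|\nabla f(\theta_t)|>\epsilon]\le\Gamma/\epsilon^2$. Finally, $\mathcal G$ fails with probability at most $e^{-\Lambda}$, which contributes at most $Te^{-\Lambda}$. Adding the three contributions and dividing by $T$ proves the theorem. □
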